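# Which Local Minima Can the Concave-Convex Procedure Reach?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Concave-convex procedure (CCCP), d.c. decompositions, descent paths, Bregman divergences.

## Abstract

The concave-convex procedure (CCCP) minimizes a function that has been written as a difference of convex (d.c.) functions. There are infinitely many such decompositions, and the local minimum that is found depends on the choice. We address two questions: (i) Which local minima can be reached from a given point as the decomposition varies? (ii) Is the answer the same for CCCP, the d.c. algorithm (DCA) and the constrained concave-convex procedure? We show that the last two methods can reach an isolated local minimizer exactly when a descent path leads to it. For the constrained procedure, it suffices to add the constraint $-1\le0$, suitably decomposed. CCCP itself is strictly weaker. In every dimension $n\ge2$, we construct a smooth function, quadratic outside a ball, whose global minimizer is joined by a descent path to every point outside the ball, yet is not reached by CCCP from any such point under any decomposition. This failure survives perturbations of the function and any prescribed number of changes of decomposition. In contrast, if a function of this form has nondegenerate stationary points and no local maximizer, CCCP can be steered to each of its local minimizers.

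## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. A *decomposition* of $f$ is a pair of real-valued convex functions $u,v$ with $f=u-v$. We call it *differentiable* if $v$, and hence $u$, is differentiable. Given such a decomposition, CCCP (Yuille and Rangarajan, 2003) computes

$$x^{(l+1)}\in\arg\min_x\left\{u(x)-x^T\nabla v(x^{(l)})\right\}.\tag{1}$$

Sriperumbudur and Lanckriet (2012) used Zangwill's theory to show that the limit points of (1) are stationary. Their strongest conclusions require $u$ to be strictly convex, which they arrange by adding a convex function $t$ to both parts:

$$f=(u+t)-(v+t).\tag{2}$$

They note that this changes the iterates. They also place CCCP next to two relatives with similar guarantees: DCA (Pham Dinh and Le Thi, 1997), which allows $v$ to be nondifferentiable, and the constrained concave-convex procedure (Smola et al., 2005), which allows d.c. constraints.

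This suggests asking how far (2) can change the *limit*. (i) For a fixed objective and starting point, which local minimizers are obtained as the decomposition varies? (ii) On a smooth unconstrained problem, where the extra generality of the two relatives seems useless, do the three methods reach the same minimizers?

The influence of the decomposition on the quality of the computed solution is a long-standing concern in d.c. programming (Le Thi and Pham Dinh, 2024). The results we know of compare decompositions by the tightness of their majorants, their rates or their trajectories. To our knowledge, none determines the set of attainable minimizers.

We determine the attainable isolated minimizers for DCA and the constrained procedure, and we prove that the answer to (ii) is negative. The reason is geometric. A CCCP sequence can go around a convex hill at nearly constant height only if the Bregman divergence of $v$ is extremely asymmetric between the two ends of the hill. We arrange $n+1$ hills so that no convex function has all of the required asymmetries.

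Section 2 reviews the algorithms and earlier work, and Section 3 develops the tools. The results for CCCP are stated in Section 4.1, those for its relatives in Section 4.2, and the proofs follow in Section 4.3. Section 5 gives an example and an open question.

## 2 Review of DCA, the Constrained Procedure and the Choice of Decomposition

For a differentiable convex function $v$, the gradient is automatically continuous, and the *Bregman divergence* is

$$D_v(z,x):=v(z)-v(x)-(z-x)^T\nabla v(x)\ge0.$$

The optimality condition of (1) reads

$$\nabla v(x^{(l+1)})-\nabla v(x^{(l)})=-\nabla f(x^{(l+1)}).\tag{3}$$

Thus CCCP is the Bregman proximal point method with kernel $v$, and also mirror descent with kernel $u$ (Faust et al., 2023).

DCA accepts any decomposition and iterates

$$y^{(l)}\in\partial v(x^{(l)}),\qquad x^{(l+1)}\in\arg\min_x\left\{u(x)-x^Ty^{(l)}\right\}.\tag{4}$$

The constrained procedure handles a constraint $u_1-v_1\le0$ by linearizing $v_1$ along with $v$. We need only the case $u_1=t_1-1$, $v_1=t_1$, where $t_1$ is convex and differentiable. The constraint is then $-1\le0$, so the problem is still the unconstrained minimization of $f$. The iteration, however, becomes

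$$x^{(l+1)}\in\arg\min_x\left\{u(x)-x^T\nabla v(x^{(l)}):D_{t_1}(x,x^{(l)})\le1\right\}.\tag{5}$$

Bomze and Locatelli (2004) and Ahmadi and Hall (2018) construct decompositions whose majorants cannot be uniformly improved. Abbaszadehpeivasti et al. (2024) and Gratton and Toint (2026) give rates of convergence to stationarity for a given decomposition. Closest to our question, Niu (2026) shows that the small-step limit of DCA is a Hessian gradient flow in the sense of Alvarez et al. (2004), and that different decompositions give different trajectories.

Two facts about mirror descent are also relevant. Kernels can be designed to produce nonconvergent sequences (Bolte and Pauwels, 2022), and not every Riemannian metric is a Hessian (Gunasekar et al., 2021). The latter fact does not show that any destination is lost, since reaching a minimizer constrains the metric along only one trajectory, which we are free to choose.

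## 3 Descent Paths and Bregman Divergences

A *descent path* is a continuous curve $\gamma:[0,1]\to\mathbb R^n$ such that $f\circ\gamma$ is strictly decreasing and $\nabla f(\gamma(s))\ne0$ for $s<1$. A local minimizer is *isolated* if some neighborhood of it contains no other stationary point.

The first lemma shows that none of the three methods can jump over a barrier. For related descent properties of the DCA direction, see Aragón Artacho et al. (2018).

**Lemma 1.** *For each of (1), (4) and (5), $f$ is nonincreasing along the segment from $x^{(l)}$ to $x^{(l+1)}$. If $u$ is strictly convex and $x^{(l+1)}\ne x^{(l)}$, then the derivative of $f$ along this segment is negative, except possibly at $x^{(l+1)}$.*

*Proof.* Let $y$ be the subgradient of $v$ used in the step, and write $f=(u-x^Ty)-(v-x^Ty)$. The whole segment is feasible for the subproblem. On it, the first bracket is convex and smallest at the final point, so it is nonincreasing. Under strict convexity, its right derivative is negative before that point. The second bracket is convex and smallest at the initial point, so it is nondecreasing. □

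**Lemma 2.** *Every isolated local minimizer $x_*$ has an open neighborhood $O$ with the following property. If $u$ is strongly convex, then any sequence generated by (1) or (5) that enters $O$ converges to $x_*$. The same holds for (4) if the subsequent subgradients are chosen as $y^{(l+1)}=y^{(l)}-\nabla f(x^{(l+1)})$.*

*Proof.* Take a closed ball $B$ about $x_*$ in which $x_*$ is the only minimizer and the only stationary point. Put $O:=\{x\in\operatorname{int}B:f(x)<\min_{\partial B}f\}$. By Lemma 1, the iterates cannot leave $O$. It suffices to show that every limit point $\bar x$ is stationary.

The stated choice in (4) is allowed because $\partial u=\nabla f+\partial v$, and it includes (1). Strong convexity makes the decrease of $f$ at least a constant times the squared step length, so the steps tend to zero. Along a subsequence with $x^{(l)}\to\bar x$, we therefore have $y^{(l+k)}-y^{(l)}\to-k\nabla f(\bar x)$ for every $k$. Since $\partial v$ is bounded on $B$, it follows that $\nabla f(\bar x)=0$.

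For (5), suppose $\nabla f(\bar x)\neq0$. For small $s>0$, the point $z=\bar x-s\nabla f(\bar x)$ satisfies $D_{t_1}(z,\bar x)<1$ and $f(z)+D_v(z,\bar x)<f(\bar x)$. When $x^{(l)}$ is close to $\bar x$, the point $z$ is feasible in (5), and

$$f(x^{(l+1)})\le f(z)+D_v(z,x^{(l)})<f(\bar x).$$

This contradicts $f(x^{(l)})\downarrow f(\bar x)$. □

The remaining tools are specific to CCCP. By (3) and the three-point identity (Chen and Teboulle, 1993),

$$D_v(z,x^{(k)})-D_v(z,x^{(k-1)})=D_v(x^{(k-1)},x^{(k)})+\nabla f(x^{(k)})^T(z-x^{(k-1)}).$$

Summing gives, for every $z$ and all $j<l$,

$$D_v(z,x^{(l)})-D_v(z,x^{(j)})\ \ge\sum_{k=j+1}^l\nabla f(x^{(k)})^T(z-x^{(k-1)}).\tag{6}$$

Now let $n\ge2$, and let $c_0,\dots,c_n$ be affinely independent, with indices taken modulo $n+1$. Put $\bar a_i:=2c_{i-1}-c_i$, so that $c_{i-1}$ is the midpoint of $[\bar a_i,c_i]$. We call the family of half-open segments $[\bar a_i,c_i)$ a *pinwheel*. These segments are pairwise disjoint, since distinct edge lines of a simplex meet only at a common vertex.

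Cyclic configurations of this kind are the classical obstruction to lifting a cell complex to a convex surface (Edelsbrunner, 1990). We need a quantitative version for Bregman divergences.

**Lemma 3.** *For each pinwheel there is $\sigma>0$ with the following property. If $\|a_i-\bar a_i\|\le\sigma$ and $\|b_i-c_i\|\le\sigma$ for all $i$, then every differentiable convex function $v$ satisfies*

$$D_v(b_i,a_i)\ge\sigma D_v(a_i,b_i)\quad\text{for at least one }i.$$

*Proof.* Iterating $c_{i-1}=(\bar a_i+c_i)/2$ gives $c_{i-1}=\sum_{j\ge0}2^{-j-1}\bar a_{i+j}$. Hence the $\bar a_i$ span a simplex containing every $c_i$ in its interior. Consequently, there are $\rho,L>0$ such that, for all small $\sigma$, the $b_i$ are affinely independent, $\|a_i-b_i\|\le L$, and the closed ball of radius $\rho$ about each $b_i$ lies in the convex hull of $a_0,\dots,a_n$.

Subtracting an affine function does not change $D_v$, so assume that $v(b_j)=0$ for all $j$. Choose $i$ maximizing $v(a_i)$, and call the maximum $M$. By convexity, $M\ge0$ and

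$$v(x)\le M\|x-b_j\|/\rho\qquad\text{whenever }\|x-b_j\|\le\rho.$$

In particular $\|\nabla v(b_i)\|\le M/\rho$, so $D_v(a_i,b_i)\le M(1+L/\rho)$.

The midpoint $z$ of $[a_i,b_i]$ is within $2\sigma$ of $b_{i-1}$. Therefore

$$D_v(b_i,a_i)=M-2v(z)+2D_v(z,a_i)\ge M(1-4\sigma/\rho).$$

The claim follows once $\sigma\le\min\{\rho/8,\,(2+2L/\rho)^{-1}\}$. □

## 4 Main Results

### 4.1 Reachability Theorems for CCCP

Call $f$ a *bowl* if it is $C^\infty$ and $\nabla f(x)=x$ for $\|x\|\ge1$. A bowl has a bounded Hessian, so it has smooth decompositions. By Lemma 1, CCCP with strictly convex $u$ can move only along descent paths. Our first theorem shows that such a path does not suffice.

**Theorem 4** (Unreachable minima). *Let $n\ge2$ and $m\ge0$. There is a bowl $f$ with a unique, nondegenerate global minimizer $x_*$, and a ball $W$ about $x_*$ outside which $f\ge f(x_*)+1$, such that:*

*(a) Every $x^{(0)}$ with $\|x^{(0)}\|>1$ is joined to $x_*$ by a descent path.*

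*(b) No CCCP sequence with $\|x^{(0)}\|>1$ ever enters $W$. This holds for every differentiable decomposition, even if the decomposition is replaced up to $m$ times during the run.*

*Moreover, there is $\delta>0$ such that (b) holds for every $C^1$ objective $\tilde f$ satisfying $|\tilde f-f|\le\delta$ and $\|\nabla\tilde f-\nabla f\|\le\delta$ on the unit ball.*

**Remark 5.** *(i) The decompositions may be chosen with full knowledge of $f$ and $x^{(0)}$. No strict convexity or bound on their curvature is assumed.*

*(ii) The theorem also applies to mirror descent with unit step and any differentiable convex kernel $u$ on $\mathbb R^n$ for which $u-f$ is convex. This is the step size condition of Bauschke et al. (2017).*

*(iii) By the last assertion, (b) also holds for some polynomials, and for some bowls whose stationary points are all nondegenerate.*

The obstacles in Theorem 4 are hills. The next result shows that this is unavoidable: spurious local minima and saddle points, however numerous, cannot have the same effect.

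**Theorem 6** (Reachable minima). *Let $f$ be a bowl whose stationary points are nondegenerate and which has no local maximizer. Let $x_*$ be any local minimizer of $f$. There is a ray $R$ from the origin such that, for every compact $K\subset\{x:\|x\|>1\}\setminus R$, some $C^\infty$ decomposition makes CCCP converge to $x_*$ from every point of $K$.*

### 4.2 Extensions

For the two relatives of CCCP, the necessary condition from Lemma 1 is also sufficient.

**Theorem 7** (Reachability for DCA and the constrained procedure). *Let $f=u-v$ be a differentiable decomposition with $u$ strictly convex. Let $x_*$ be an isolated local minimizer, and let $x^{(0)}\ne x_*$. The following are equivalent.*

*(a) A descent path joins $x^{(0)}$ to $x_*$.*

*(b) For some real-valued convex $t$, some DCA sequence for $(u+t,v+t)$ starts at $x^{(0)}$ and converges to $x_*$.*

*(c) For some strongly convex $C^\infty$ functions $t_0,t_1$, the constrained concave-convex procedure applied to*

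$$\min_x\left\{(u+t_0)(x)-(v+t_0)(x):(t_1(x)-1)-t_1(x)\le0\right\}$$

*converges from $x^{(0)}$ to $x_*$.*

Statement (b) involves a choice of subgradients. Statement (c) involves no choice during the run, since each subproblem has a unique solution. On the function of Theorem 4, therefore, adding a constraint that every point satisfies achieves something that no differentiable decomposition of the objective can achieve.

### 4.3 Proofs

Throughout this section we write $x_k$ for $x^{(k)}$.

**Proof of Theorem 4.**

*Step 1: The hills.* Let $S$ be the sphere of radius $1/2$ about the origin. Place inside it $m+1$ translates of a small pinwheel, with disjoint convex hulls, and let $\sigma$ be given by Lemma 3. On each segment $[\bar a_i,c_i)$, choose $\bar b_i\neq \bar a_i$ within $\sigma/2$ of $c_i$. Thicken each $[\bar a_i,\bar b_i]$ to a solid ellipsoid of revolution with this axis, so thin that the ellipsoids are disjoint and inside $S$. Call $\bar a_i$ the *entrance* and $\bar b_i$ the *exit* of the ellipsoid. Order the ellipsoids one pinwheel after another.

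Draw polygonal *connecting arcs* from $S$ to the first entrance, and from each exit to the next entrance. Then draw a polygonal *return arc* from the last exit $q$ to a point $q'\in S$, leaving along the axis and arriving radially. We take the arcs simple, pairwise disjoint and, apart from their endpoints, inside $S$ and outside the ellipsoids. This is possible even in the plane: each connecting arc joins two different components of what has already been drawn, so the remaining region stays connected.

Let $\chi\ge0$ be smooth and vanish exactly on the connecting arcs. Let $h$ be smooth, negative inside the ellipsoids, positive outside them, and have nonzero gradient on their boundaries. Take both functions equal to $1$ away from small neighborhoods of these sets, in particular for $\|x\|\ge3/4$ and near the outward ray from $q'$. Define

$$g(x):=\tfrac12\left(\|x\|^2-\tfrac14\right)\chi(x)h(x).$$

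The zero set $Z$ of $g$ is path-connected. It consists of $S$, the boundaries of the ellipsoids and the connecting arcs. Along the return arc, $g$ is negative except at the two endpoints, where its derivative is nonzero.

*Step 2: The minimizer, and proof of (a).* Let $\delta>0$ be small; it is fixed in Step 4. Choose $x_*$ on the first straight piece of the return arc, so near $q$ that $g$ has negative derivative along $[q,x_*]$ and some closed ball $W$ centered at $x_*$ satisfies

$$W\subset\{x:-\delta<g(x)<0,\ \|x-q\|<\delta\}.$$

Let $\zeta$ be a smooth, radially nonincreasing cutoff about $x_*$, supported in $W$ and equal to $1$ near $x_*$. Put

$$f:=(1-\zeta)g+\zeta\cdot\left(\|x-x_*\|^2+\min g-2\right).$$

This is a bowl with the stated properties at $x_*$. Its derivative along $[q,x_*)$ is negative, because both blended functions decrease and the weight shifts toward the smaller one.

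By Sard's theorem, $g$ has a regular value $-\eta\in(\max_Wg,0)$ arbitrarily near $0$. Close the return arc to a loop by a path in $Z$. For small $\eta$, the loop meets $\{g=-\eta\}$ at exactly two points, $z$ near $q$ and $z'$ near $q'$, and does so transversally. Each component of this compact hypersurface separates $\mathbb R^n$, by the Jordan–Brouwer theorem, so a loop cannot cross it exactly once. Hence $z$ and $z'$ lie on the same component $\Sigma$.

Starting outside the unit ball, spiral inward to the ray through $q'$, and follow it to a point just above the level of $z'$. A neighborhood of $\Sigma$ is a product of $\Sigma$ and an interval, with $g$ as the second coordinate. Within it, descend to a point of $[q,x_*]$ just below the level of $z$. Then follow the segment to $x_*$. This is a descent path for $f$, which proves (a).

*Step 3: A sequence entering $W$ must go around every hill.* Suppose that a CCCP sequence for $\tilde f$ starts outside the unit ball and enters $W$. Below, $o(1)$ denotes quantities that tend to zero with $\delta$, uniformly over $W$, $\tilde f$, the decompositions and the sequence.

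Join consecutive iterates by segments. Let $P$ be the part of this polygon that ends when it first meets $W$ and begins at its last preceding visit to $S$. We have $\tilde f\le\delta$ at the beginning of $P$ and $\tilde f\ge-2\delta$ at its end. By Lemma 1, $|g|\le3\delta$ on $P$. Thus $P$ lies within $o(1)$ of $Z$.

For an ellipsoid $E$ with entrance $\bar a$ and exit $\bar b$, write $Z=Z^-\cup\partial E\cup Z^+$. Here $Z^-\supset S$ and $Z^+\ni q$ are the disjoint compact parts of the chain before and after $E$. They meet $\partial E$ only at $\bar a$ and $\bar b$, respectively. Fix $r\in(0,\sigma/4]$, independent of $\delta$, with $\operatorname{dist}(Z^-,Z^+)>8r$ for every $E$.

Outside the open $r$-ball about $\bar b$, small neighborhoods of $Z^-\cup\partial E$ and $Z^+$ are disjoint. Hence $P$ reaches the closure of that ball, and until it first does so it stays near $Z^-\cup\partial E$. Similarly, outside the open $r$-ball about $\bar a$, small neighborhoods of $Z^-$ and $\partial E$ are disjoint, so $P$ has visited the closure of this ball earlier. Call the part of $P$ between the last such visit and the first arrival at the ball about $\bar b$ the *crossing* of $E$. The crossings occur in the order of the ellipsoids, and the crossing of $E$ lies within $o(1)$ of

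$$Y:=\{x\in\partial E:\|x-\bar a\|\ge r/2,\ \|x-\bar b\|\ge r/2\}.$$

Every step that meets the crossing has length $o(1)$. Indeed, $Y$ is at a positive distance from $Z^-\cup Z^+$, and hence from the two ends of $P$. Steps of length bounded away from zero would therefore yield, as $\delta\to0$, a nondegenerate segment in $\partial E$, which is impossible.

Let $a=x_j$ and $b=x_l$ be the first and last iterates on the crossing. For small $\delta$,

$$\|a-\bar a\|\le2r,\qquad\|b-\bar b\|\le2r,\qquad\|a-b\|\ge4r.\tag{7}$$

*Step 4: Going around a hill forces asymmetry.* There are $m+1$ pinwheels and at most $m$ changes of decomposition. So all crossings of some pinwheel use the same function $v$. Consider any one of these crossings.

Write $E=\{Q\le1\}$ with $Q$ a strongly convex quadratic. On $Y$, the vector $\nabla g$ is a multiple of $-\nabla Q$, with a factor bounded below by a positive constant. For $x,z\in\partial E$ we have $-\nabla Q(x)^T(z-x)=\frac12(z-x)^T\nabla^2Q\,(z-x)$. Hence there is $\mu>0$, independent of $\delta$, such that

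$$\nabla g(x)^T(z-x)\ge\mu\|z-x\|^2\qquad(x,z\in Y).$$

By Step 3 and uniform continuity, there is $\epsilon=o(1)$ with

$$\nabla\tilde f(x_k)^T(z-x_{k-1})\ge\mu\|z-x_k\|^2-\epsilon\qquad(j<k\le l,\ z\in\{a,b\}).$$

Applying (6) with $z=b$ and with $z=a$ gives

$$-D_v(b,a)\ge\sum_{k=j+1}^l\left(\mu\|b-x_k\|^2-\epsilon\right),\qquad D_v(a,b)\ge\sum_{k=j+1}^l\left(\mu\|a-x_k\|^2-\epsilon\right).$$

The first inequality yields $D_v(b,a)\le\epsilon(l-j)$. Adding the two, and using $\|a-x\|^2+\|b-x\|^2\ge\frac12\|a-b\|^2\ge8r^2$, yields

$$D_v(a,b)\ge(8\mu r^2-2\epsilon)(l-j).$$

For sufficiently small $\delta$, we conclude that $D_v(b,a)<\sigma D_v(a,b)$ for all $n+1$ ellipsoids of the pinwheel. In view of (7), this contradicts Lemma 3. □

**Proof of Theorem 6.** The basin $U$ of $x_*$ under the flow $\dot x=-\nabla f(x)$ is open and nonempty. A point with a bounded backward trajectory lies on the unstable manifold of one of the finitely many stationary points. These manifolds have dimension less than $n$, since there is no local maximizer, so their union has measure zero. Therefore $U$ is unbounded. The flow is radial outside the unit ball, so $U\supset\{sp:s\ge1\}$ for some unit vector $p$. Set $R:=\{-sp:s\ge0\}$.

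Choose $\kappa\in(0,1/4)$ with $\|x\|\ge1+4\kappa$ on $K$. Write

$$\xi:=x+\kappa p,\qquad\rho:=1+2\kappa,\qquad C:=\{x:\|\xi\|\le\rho\}.$$

The ball $C$ contains the unit ball, and $\|\xi\|\ge\rho+\kappa$ on $K$. Let $\theta$ be the angle between $\xi$ and $p$. Choose $\eta\in(0,1)$ so that $\theta\le\pi-\eta$ on $K$ and the closed ball $V$ of radius $4\eta$ about $(1+\kappa)p$ lies in $U$.

Let $\psi$ be smooth and convex, zero on $(-\infty,\rho]$ and positive beyond. Define

$$v(x):=\tfrac\lambda2\|\xi\|^2+\Lambda\psi(\|\xi\|),\qquad u:=f+v.$$

We first choose $\lambda\ge1/\eta$ so large that $f+\frac\lambda2\|\xi\|^2$ is strongly convex and $\lambda\kappa>\max_{\|x\|\le1}\|\nabla f(x)\|$.

The implicit Euler step $x\mapsto x^+$, defined by $x=x^++\nabla f(x^+)/\lambda$, maps $C$ into itself, because either $\|x^+\|\le1$ or $x^+=\lambda x/(1+\lambda)$. It therefore coincides with CCCP on $C$, for every $\Lambda\ge0$. The flow carries the compact set $V$ in finite time into the neighborhood $O$ of Lemma 2, and Euler's method converges uniformly on bounded time intervals. After increasing $\lambda$, CCCP thus converges to $x_*$ from all of $V\cap C$.

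It remains to choose $\Lambda$ so that every sequence starting in $K$ enters $V\cap C$. Put $y_k:=\nabla v(x_k)$. This is a positive multiple of $\xi_k$, of length $\lambda\|\xi_k\|+\Lambda\psi'(\|\xi_k\|)$. If $x_k\notin C$, then $\|y_k\|>\lambda\rho$, and (3) together with the choice of $\lambda$ forces $\|x_{k+1}\|>1$. So (3) becomes

$$y_k+\kappa p=y_{k+1}+\xi_{k+1}.\tag{8}$$

Taking lengths gives $\|y_{k+1}\|\le\|y_k\|-1/2$. Hence there is a first index $l$ with $x_l\in C$. For $k<l$, (8) also gives

$$\theta_k-\theta_{k+1}\ge\frac{\kappa\sin\theta_k}{\|y_k+\kappa p\|}\ge\frac{\kappa\sin\theta_k}{2\|y_{k+1}\|},$$

and $\|y_k\|\le\|y_{k+1}\|+2$ whenever $\|\xi_{k+1}\|\le\rho+\kappa$.

Let $I:=\Lambda\psi'(\rho+\kappa)/2$. By backward induction, for integers $0\le i<I$ we have $\|y_{l-i}\|\le\lambda\rho+2i$, hence $\|\xi_{l-i}\|<\rho+\kappa$ and $l-i\ge1$. If $\theta_l\ge\eta$, it follows that

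$$\pi\ge\theta_0-\theta_l\ge\sum_{0\le i<I}\frac{\kappa\sin\eta}{2(\lambda\rho+2i)}.$$

This is false for large $\Lambda$, uniformly over $K$. Thus $\theta_l<\eta$. Finally, $\|y_l\|\ge\|y_{l-1}\|-2>\lambda\rho-2$, so $\rho-2/\lambda\le\|\xi_l\|\le\rho$. Therefore $\|x_l-(1+\kappa)p\|\le2/\lambda+\rho\eta\le4\eta$, as required. □

**Proof of Theorem 7.** If (b) or (c) holds, then by Lemma 1 the nonzero steps, followed by their limit, form a descent path. We prove the converse implications.

Assume (a), and stop the path at a nonstationary point of the neighborhood $O$ of Lemma 2. Near a nonstationary point, $f$ is the first coordinate of a $C^1$ chart. Subdivide the path and replace each piece by a straight segment in such a chart. This gives a piecewise $C^1$ curve along which the derivative of $f$ is bounded above by a negative constant. That property survives a slight mollification, and a slight translation restoring the initial point.

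After reparametrization, we obtain a $C^1$ curve $\gamma:[0,T]\to\mathbb R^n$ with $\gamma(0)=x^{(0)}$, $\gamma(T)\in O$ and

$$-\nabla f(\gamma)^T\gamma'=\tfrac43\nu,\qquad\text{where }\nu:=\|\gamma'\|^2>0.$$

Since $f$ is Lipschitz on bounded sets, $\|\gamma(s)-\gamma(s')\|\ge c|s-s'|$ for some $c>0$.

For large $N$, let $J$ be the largest even integer not exceeding $NT$, and put $x_k:=\gamma(k/N)$ for $0\le k\le J$. Then $x_J\in O$. By Lemma 2, it suffices to make $x_0,\dots,x_J$ the first iterates, using strongly convex added functions. For $k<J$, define

$$w_k:=N(x_{k+1}-x_k),\qquad e_k:=\nabla v(x_k)-\nabla u(x_{k+1})-w_k.$$

These vectors are bounded independently of $N$. With $\gamma'$ and $\nu$ evaluated at $k/N$, we have, uniformly as $N\to\infty$,

$$w_k=\gamma'+o(1),\qquad e_k^T\gamma'=\tfrac13\nu+o(1).\tag{9}$$

*Proof of (b).* Apply Lemma 9 (see Appendix) with $p_0=0$ and $p_{k+1}=e_k$, and call the resulting function $\hat t$. Put $t:=\max\{\hat t,\frac N2\|\cdot\|^2\}$. Both terms are active at every $x_k$. Hence $y_k:=\nabla v(x_k)+Nx_k$ belongs to $\partial(v+t)(x_k)$. Also,

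$$y_k=\nabla u(x_{k+1})+Nx_{k+1}+e_k\in\partial(u+t)(x_{k+1}).$$

So $x_k\mapsto x_{k+1}$ is a DCA step.

*Proof of (c).* Obtain $t_0$ from Lemma 9 with $p_k=0$ for even $k$ and $p_k=e_{k-1}$ for odd $k$. Then

$$\nabla(u+t_0)(x_{k+1})-\nabla(v+t_0)(x_k)=\begin{cases}0,&k\text{ even},\\-(e_{k-1}+e_k),&k\text{ odd}.\end{cases}\tag{10}$$

The constraint will cancel the right side on the odd steps. Let $\beta:=\frac12\min\nu$ and $\kappa:=\beta/\max\nu$, and define

$$q_k:=\left(\tfrac12-\beta/\|w_k\|^2\right)w_k\qquad(k=0\text{ or }k\text{ odd}),$$

$$q_{k+1}:=q_k-w_k+\left(\tfrac32+\kappa\right)(e_{k-1}+e_k)\qquad(k\text{ odd}).$$

By (9), up to $o(1)$, the product $q_k^T\gamma'$ equals $\frac12\nu-\beta$ for indices of the first kind and $\frac12\nu-\beta+\frac23\kappa\nu$ for even $k\ge2$. Both values lie in $[0,\frac12\nu-\frac13\beta]$. Lemma 9 therefore applies to the vectors $q_k$. Multiply the resulting function by $N/\beta$ and call it $t_1$. Then

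$$D_{t_1}(x_{k+1},x_k)=\beta^{-1}\left(\tfrac12\|w_k\|^2-q_k^Tw_k\right).$$

This equals $1$ for $k=0$ and for odd $k$. For even $k\ge2$, it is $1-2\kappa\nu/(3\beta)+o(1)<1$. Thus every step is feasible.

For even $k$, (10) shows that $x_{k+1}$ solves the subproblem with multiplier zero. For odd $k$, the constraint is active, and its gradient at $x_{k+1}$ is

$$\nabla t_1(x_{k+1})-\nabla t_1(x_k)=\frac N\beta\left(\tfrac32+\kappa\right)(e_{k-1}+e_k).$$

By (10), the Karush-Kuhn-Tucker conditions hold with a positive multiplier. In both cases, strong convexity makes $x_{k+1}$ the unique solution. □

## 5 An Example and an Open Question

The condition in Theorem 7 can often be read off from the level sets.

**Example 8.** *Let $f(s,z)=(s^2-1)^2+z^2$ on $\mathbb R^2$, and start at a point $x^{(0)}$ with $s>0$. The gradient flow converges to $(1,0)$. Any path to the other minimizer, $(-1,0)$, crosses the line $s=0$, on which $f\ge1$. Conversely, every level set above $1$ is a regular closed curve surrounding both minimizers. Hence a descent path to $(-1,0)$ exists exactly when $f(x^{(0)})>1$. In precisely this case, DCA and the constrained procedure can be made to converge to $(-1,0)$, as in Theorem 7.*

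We have not obtained an exact criterion for CCCP itself. Theorem 4 shows that descent paths do not provide one, and Theorem 6 gives only a sufficient condition. Inequality (6) suggests a candidate, since it converts the geometry of a route into linear inequalities for the Bregman divergence. If a minimizer is unreachable for all small perturbations of $f$, is this always certified by finitely many regions that every descent path must cross, together with inequalities across them that no convex function satisfies? We leave this question open.

## 6 Conclusion

CCCP, DCA and the constrained concave-convex procedure have similar convergence guarantees, but they cannot reach the same minimizers, even on smooth unconstrained problems. With suitable decompositions, the last two reach every isolated local minimizer to which a descent path leads. CCCP faces an additional obstruction in every dimension $n\ge2$, because a single convex function must account for all of its steps. Our positive results use knowledge of the target, so they describe what a choice of decomposition can achieve and do not provide a method for global optimization. The negative result applies to every way of making that choice.

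## Appendix: Supplementary Result

The following lemma uses the classical conditions for interpolation by a convex function; see, for example, Taylor et al. (2017).

**Lemma 9.** *Let $\gamma:[0,T]\to\mathbb R^n$ be $C^1$, with $\|\gamma(s)-\gamma(s')\|\ge c|s-s'|$ for some $c>0$. Fix $L>0$ and $0\le\alpha<1/2$. For all sufficiently large $N$, the following holds. If $x_k=\gamma(k/N)$ and*

$$\|p_k\|\le L,\qquad|p_k^T\gamma'(k/N)|\le\alpha\|\gamma'(k/N)\|^2\qquad(0\le k\le J\le NT),$$

*then there is a strongly convex $C^\infty$ function $t$ with $t(x_k)=\frac N2\|x_k\|^2$ and $\nabla t(x_k)=Nx_k+p_k$ for all $k$.*

*Proof.* Let $\ell_k$ be the affine function with the prescribed value and gradient at $x_k$. For $i\ne k$ and $w:=N(x_i-x_k)$,

$$N\left(\ell_i(x_i)-\ell_k(x_i)\right)=\tfrac12\|w\|^2-p_k^Tw.$$

This is positive if $\|w\|>2L$. Otherwise $|i-k|\le2L/c$, so $w=(i-k)\gamma'(k/N)+o(1)$ uniformly, and the expression is at least $(\frac12-\alpha)c^2-o(1)>0$.

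For small $\epsilon>0$, the strongly convex function $\max_k\{\ell_k(x)+\epsilon\|x-x_k\|^2\}$ therefore agrees with its $k$th term near $x_k$. Convolution with a radial mollifier of small support preserves the gradients at the $x_k$ and adds the same constant to all the values there. Subtracting that constant gives $t$. □
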